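# Safe online learning under state and input constraints: a sharp worst-case rate for the excess cost of locally identifiable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal regulation of a control-affine system under hard state and input constraints. Both the drift and the input matrix depend linearly on an unknown parameter in a known compact set. The cost has quadratic growth, and the state is measured with period $h$ and error at most $\delta$. We assume that each candidate plant is locally stabilizable and can be steered to the origin inside the safe set, and that a rank condition of order $\nu$ holds at the initial state. For small $h$ and $\delta$, an actor-critic-identifier controller then satisfies the constraints at all times and drives the state exponentially to a ball of radius $O(\delta)$. Suppose also that tightening the state constraint raises the optimal cost at most linearly, as it does under an inward-pointing condition. Then the cost up to time $T$, learning included, exceeds the constrained optimum of the known plant by $O(h+\delta^{1/(\nu+1)}+\delta^2T)$. For every $\nu$, an example with one obstacle shows that the order $h+\delta^{1/(\nu+1)}$ cannot be improved.

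**Key words:** Safe reinforcement learning; Approximate dynamic programming; Optimal control; Lower bounds.

## 1 Introduction

Reinforcement learning (RL) offers a way to approximate an optimal controller while an uncertain plant is running. If the plant is constrained and cannot be reset, learning must be safe from the first instant, and whatever it costs is part of the total cost. This paper asks how much more a safe learner must pay than a controller that knows the plant.

One line of work adds a barrier-based safeguard to an actor-critic controller [2]. Bandyopadhyay and Bhasin [1] weight the safeguard by an estimated Lagrange multiplier. Their Theorems 1 and 2 state that the resulting ACIL algorithm keeps the safe set invariant and has uniformly ultimately bounded errors. They assume a known input matrix of full row rank, unconstrained inputs and exact measurements. They also need a barrier whose only critical point is the origin, a differentiable value function, closed-loop excitation and a gain condition. Input constraints and an unknown input matrix are left open. Later work treats high relative degree and disturbances [3,4] and barrier states [5]. To our knowledge, none of these results makes the gap between the total cost and the constrained optimum arbitrarily small.

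A second line of work uses certainty equivalence or planning. Triggered identification gives regulation [6] or safety [7] after finitely many model updates. Adaptive predictive control handles state and input constraints [8]. Prajapat et al. [9] obtain near-optimal behavior after safe learning without resets, and Ornik et al. [10] use short probing inputs to approximate a myopically optimal action.

Regret rates are known for constrained linear systems with stochastic disturbances [11]. Saligrama [12] derives lower bounds from the need to gather evidence before an action that would be unsafe under another model. Our lower bound also concerns commitment. Here, however, both choices are safe under both models, and the loss comes from delaying the choice.

### 1.1 Contributions

The paper has three results.

1. **Safety and convergence** (Theorems 1 and 2). Under local stabilizability, feasibility and a rank condition, and for small $h$ and $\delta$, we obtain safety and exponential convergence up to $O(\delta)$. Inputs are constrained, and the input matrix may be unknown, even in sign, and of rank less than the state dimension. No barrier, smooth value function or closed-loop excitation is assumed. With exact measurements and feasibility from every interior state, the rank condition can be dropped (Theorem 3). This covers the plants of [1].
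2. **A bound on the total cost** (Theorem 2). If, in addition to the three assumptions, the price of a safety margin is at most linear, the excess cost is $O(h+\delta^{1/(\nu+1)}+\delta^2T)$.
3. **A matching lower bound** (Theorem 4). The order $h+\delta^{1/(\nu+1)}$ is optimal in the worst case for every $\nu$. For the mobile robot of [1] with one mine directly ahead, the optimal order is $h+\delta^{1/3}$.

The matching rates are the main new result. Several of the tools are classical:

- The probe is a finite-order, quantitative form of the universal inputs of Sussmann [13] and Wang and Sontag [14], analyzed with the Chen–Fliess expansion [15].
- The critic is a shortest-path discretization in the spirit of [16].
- The actor tracks a nominal path under tightened constraints, as in tube-based control [17].
- Lemma 3(a) is a neighboring-trajectory estimate of Soner's type [18], and the restart argument of Theorem 3 comes from [6,7].

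Our controller differs from ACIL. Its critic is tabular, with size exponential in the state dimension, and computation is treated as instantaneous. The plant has no process noise.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean and induced norms, and $\Pi$ for the projection onto the input set $U$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the known data of Section 2, and on $M$ in statements that contain $M$. They never depend on the true parameter, the initial state, $h$, $\delta$, the horizon or the step $\epsilon$. "Small $\epsilon$" means smaller than such a constant.

## 2 Problem formulation

Consider

$$\dot x=F(x,u,\theta)=f(x,\theta)+g(x,\theta)u,\qquad x(0)=x^\circ\in\mathcal X,\tag{1}$$

with $x\in\mathbb R^n$, $u\in U\subset\mathbb R^m$ and unknown $\theta\in\Theta\subset\mathbb R^p$. Let $F_0=f$, and let $F_1,\dots,F_m$ be the columns of $g$. We suppose that

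$$F_i(x,\theta)=b_i(x)+Y_i(x)\theta,\qquad b_0(0)=0,\quad Y_0(0)=0,$$

where $b_i$ and $Y_i$ are known and locally Lipschitz.

The state must stay in a compact set $\mathcal C$ with $0\in\operatorname{Int}\mathcal C$. The sets $\mathcal X$, $\Theta$ and $U$ are known and compact, and $U$ is convex with $0\in\operatorname{Int}U$. After a cutoff outside a neighborhood of $\mathcal C$, the functions $b_i,Y_i$ are bounded and globally Lipschitz. Hence

$$|F(x,u,\theta)|\le C(|x|+|u|),\qquad |F(x,u,\theta)-F(x,u,\theta')|\le C|\theta-\theta'|(|x|+|u|).\tag{2}$$

The cost is

$$J_T=\int_0^Tr(x,u)\,dt,\qquad r(x,u)=Q(x)+\tfrac12u^TRu .$$

Here $R\succ0$, $Q(0)=0$, $Q(x)\ge q|x|^2$ with $q>0$, and $\sqrt Q$ is Lipschitz. Thus $\sqrt r$ is Lipschitz and $r$ is comparable to $|x|^2+|u|^2$.

At times $0,h,2h,\dots$ the controller receives $y(t)$ with $|y(t)-x(t)|\le\delta$. The errors are otherwise arbitrary. The value $h=0$ means continuous measurement, so [1] treats $h=\delta=0$.

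### 2.1 Feasibility

**Assumption 1.** For each $\theta\in\Theta$ there are $K$ and $P\succ0$ such that, for all $x,z$ near $0$,

$$(x-z)^TP\,[f(x,\theta)-f(z,\theta)+g(0,\theta)K(x-z)]\le-|x-z|^2 .$$

This holds if $f$ is $C^1$ near $0$ and the linearization is stabilizable. It also holds if $g(0,\theta)$ has rank $n$, with $P=I$ and $K=-kg(0,\theta)^T$ for large $k$.

**Assumption 2.** For each $(x^\circ,\theta)\in\mathcal X\times\Theta$, some input with values in $U$ gives $x(t)\in\operatorname{Int}\mathcal C$ for all $t$ and $x(t)\to0$.

The gain and the input in these assumptions may depend on $\theta$. No common backup controller is required.

**Lemma 1.** Under Assumption 1 there are $\rho>0$ and a map $\hat\theta\mapsto(K,P)$ on $\Theta$, with finitely many values, that have the following property. If $\theta\in\Theta$, $|\theta-\hat\theta|\le\rho$, $|\xi|\le\rho$, $z\in\mathbb R^n$ and $v\in U$, then $D=F(z+\xi,\Pi(v+K\xi),\theta)-F(z,v,\theta)$ satisfies

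$$|D|\le C|\xi|,\qquad \xi^TPD\le\big(-1+C(|z|+|v|)^2\big)|\xi|^2.\tag{3}$$

*Proof.* Multiply $P$ by $4$. Since $Y_0$ is Lipschitz, the inequality of Assumption 1 then holds with right side $-2|x-z|^2$ for all nearby parameters. A finite subcover of $\Theta$ and its Lebesgue number give the map.

The bound on $|D|$ holds because $\Pi$ is nonexpansive. It implies the second bound when $|z|+|v|>\rho$. When $|z|+|v|\le\rho$ and $\rho$ is small, the projection is inactive. Then $D$ differs from $f(z+\xi,\theta)-f(z,\theta)+g(0,\theta)K\xi$ by at most $C\rho|\xi|$, so $\xi^TPD\le-|\xi|^2$. ∎

### 2.2 Identifiability

Let $L_i$ be the Lie derivative along $F_i(\cdot,\theta)$. For a word $w=i_1\dots i_k$ over $\{0,\dots,m\}$, of length $|w|=k\ge1$, put $Y_w=L_{i_1}\cdots L_{i_{k-1}}Y_{i_k}$.

**Assumption 3 (order $\nu\ge1$).** The functions $b_i,Y_i$ are $C^{\nu+1}$ near $\mathcal X$. At each point of $\mathcal X\times\Theta$, the matrices $Y_w$ with $1\le|w|\le\nu$ have no common nonzero null vector.

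This is a condition on the model, and it can be checked in advance.

**Lemma 2.** Suppose that near each $x\in\mathcal X$ the functions $b_i,Y_i$ are real analytic, and that no $\vartheta\ne0$ makes all $Y_i\vartheta$ vanish identically near $x$. Suppose that the $F_i$ and their Lie brackets span $\mathbb R^n$ at each point of $\mathcal X\times\Theta$, as they do if $g$ has rank $n$. Then Assumption 3 holds for some $\nu$.

*Proof.* Fix $(x,\theta)$ and suppose $Y_w\vartheta=0$ there for all $w$. Then all iterated derivatives of $Y_i\vartheta$ along the $F_j$ and their brackets vanish at $x$. These fields contain a local frame, so all partial derivatives vanish at $x$. By analyticity, $\vartheta=0$. Finitely many words therefore give full column rank at $(x,\theta)$, and hence nearby. Compactness gives a common $\nu$. ∎

## 3 Constrained optimal control with a safety margin

Let $d(x)=\operatorname{dist}(x,\mathbb R^n\setminus\mathcal C)$. Let $V^\eta_\theta(x)$ be the infimum of $J_\infty$ over measurable inputs in $U$ whose trajectory from $x$ stays in $\{z\in\mathcal C:d(z)\ge\eta\}$. Our benchmark is $V_\theta=V^0_\theta$, the best safe cost when the plant and the state are known exactly.

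Let $(z,v)$ be a trajectory of (1) with cost at most $M$. By (3) and Gronwall's inequality, the feedback $u=\Pi(v+K(x-z))$ gives

$$|x(t)-z(t)|\le Ce^{-ct}|x(0)-z(0)|\quad\text{if }|x(0)-z(0)|\le c.\tag{4}$$

Taking $z=v=0$ gives a local exponential stabilizer. The trajectory in Assumption 2 enters its domain in finite time. The same input does so for nearby $(x^\circ,\theta)$, with a positive margin. By compactness, there are $\eta_0\in(0,d(0)/2]$ and $\bar V<\infty$ such that, for all $\theta\in\Theta$,

$$V^{\eta_0}_\theta\le\bar V\ \text{ on }\mathcal X,\qquad V_\theta^{\eta_0}(x)\le C|x|^2\ \text{ for }|x|\le c.\tag{5}$$

We say that *the price of a margin is linear* if there are $\Lambda,\eta_1>0$ with

$$V^\eta_\theta(x^\circ)\le V_\theta(x^\circ)+\Lambda\eta\qquad\text{for }0\le\eta\le\eta_1,\ (x^\circ,\theta)\in\mathcal X\times\Theta.\tag{6}$$

The constant $\Lambda$ plays the role of a Lagrange multiplier for the state constraint.

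**Lemma 3.** Under Assumptions 1 and 2, each of the following implies (6).

(a) $\mathcal C=\{H\le0\}$ with $H\in C^2$, and for each $x\in\partial\mathcal C$ and $\theta\in\Theta$ some $u\in U$ gives $\nabla H(x)^TF(x,u,\theta)<0$.

(b) $F$ is linear in $(x,u)$, and $\mathcal C$ and $Q$ are convex.

The proof is in the Appendix. Case (a) allows obstacles, and case (b) allows any relative degree.

**Remark 1.** Suppose $g$ has rank $n$ on $\mathcal C\times\Theta$ and $U$ is a large ball. Then $V_\theta$ equals the value for unconstrained inputs. Indeed, the least running cost at velocity $v$ is $Q+\frac12(v-f)^T(gR^{-1}g^T)^{-1}(v-f)$. Divided by $|v|$, this increases with $|v|$ beyond a fixed speed, so capping the speed along a path does not raise its cost. Our benchmark is then at most that of [1], which also requires a barrier to be nonincreasing.

## 4 Online estimation of the optimal controller

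Choose a small step $\epsilon>0$ such that

$$\delta\le\epsilon^{\nu+1},\qquad \epsilon\text{ is a multiple of }h\text{ if }h>0.\tag{7}$$

The input is held constant on each step. The controller has three components.

- **Identifier.** It applies a fixed probe for $N$ steps and fits $\hat\theta$.
- **Critic.** It solves a Bellman equation for the fitted model, with margin $\eta=a\epsilon$. The constant $a$ is fixed in Theorem 1.
- **Actor.** It tracks the critic's greedy path by saturated feedback.

### 4.1 Identifier design

Let $\mathbb A$ be the algebra of real polynomials in noncommuting letters $X_0,\dots,X_m$, with words longer than $\nu$ set to zero. Put $X(u)=X_0+\sum_iu_iX_i$. For $u^1,\dots,u^N\in U$, let $S_0=1$ and $S_j=S_{j-1}\exp X(u^j)$.

**Lemma 4.** There is a sequence $u^1,\dots,u^N\in U$, depending only on $U$ and $\nu$, such that $S_0,\dots,S_N$ span $\mathbb A$.

*Proof.* The finite products of the elements $\exp X(u)$ span a unital subalgebra. It contains $X(u)=\log\exp X(u)$, since the logarithm is a finite series in $\mathbb A$. As $U$ has interior, the subalgebra contains every letter and equals $\mathbb A$.

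Suppose $S_0,\dots,S_j$ span a proper subspace. Since $S_j$ is invertible, $S_jB$ lies outside that subspace for some such product $B$. Append the inputs that form $B$. The dimension increases, so the process ends. ∎

Apply these inputs for one step each. Let $x(t;\hat x,\hat\theta)$ be the response of the model to this probe from $\hat x$. The identifier selects

$$(\hat x,\hat\theta)\in\operatorname*{arg\,min}_{\mathcal X\times\Theta}\ \max_{0\le j\le N}|y(j\epsilon)-x(j\epsilon;\hat x,\hat\theta)|.$$

**Lemma 5.** Under Assumption 3, $|\hat\theta-\theta|\le C\delta/\epsilon^\nu$ for small $\epsilon$ and every $\delta\ge0$.

*Proof.* Put $G_w=L_{i_1}\cdots L_{i_k}\mathrm{id}$, with $G_\emptyset=\mathrm{id}$, and

$$\Delta_w=G_w(x^\circ,\theta)-G_w(\hat x,\hat\theta),\qquad \Delta=|x^\circ-\hat x|+|\theta-\hat\theta|.$$

We first show that

$$\Delta\le C\max_{|w|\le\nu}|\Delta_w|.\tag{8}$$

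The empty word controls $|x^\circ-\hat x|$. Since $G_w$ is Lipschitz, it remains to bound $\vartheta=\theta-\hat\theta$ by the differences $G_w(x^\circ,\theta)-G_w(x^\circ,\hat\theta)$. Let $\hat L_i$ be the Lie derivative for $\hat\theta$. Such a difference equals

$$\sum_{j=1}^kL_{i_1}\cdots L_{i_{j-1}}(L_{i_j}-\hat L_{i_j})\hat L_{i_{j+1}}\cdots\hat L_{i_k}\mathrm{id}\,(x^\circ).$$

The operator $L_i-\hat L_i$ differentiates along $Y_i\vartheta$, so the term $j=k$ is $Y_w\vartheta$. By the Leibniz rule, the other terms are combinations, with bounded matrix coefficients, of vectors $Y_{w'}\vartheta$ with $|w'|<k$. Induction on $k$ bounds every $|Y_w\vartheta|$ with $|w|\le\nu$ by the right side of (8). Assumption 3 and compactness give $|\vartheta|\le C\max_w|Y_w\vartheta|$, which proves (8).

Along a trajectory, $\phi(x(t))=\phi(x^\circ)+\sum_i\int_0^tu_iL_i\phi(x)\,ds$ with $u_0=1$. Iterating this identity gives the Chen–Fliess expansion

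$$x(j\epsilon;x^\circ,\theta)=\sum_{|w|\le\nu}\epsilon^{|w|}\langle S_j,w\rangle G_w(x^\circ,\theta)+\text{remainder}.$$

Here $\langle S_j,w\rangle$ is the coefficient of $w$ in $S_j$. It is the iterated integral of the unit-step probe, because these integrals solve $\dot S=SX(u)$. The remainder consists of $(\nu+1)$-fold integrals of inputs times $G_w(x(s),\theta)$ with $|w|=\nu+1$.

The true and fitted trajectories stay within $C\Delta$ of each other, so their remainders differ by at most $C\epsilon^{\nu+1}\Delta$. Their samples differ by at most $2\delta$, since the true pair fits the data within $\delta$. Thus

$$\Big|\sum_{|w|\le\nu}\langle S_j,w\rangle\,\epsilon^{|w|}\Delta_w\Big|\le2\delta+C\epsilon^{\nu+1}\Delta,\qquad 0\le j\le N.$$

By Lemma 4, the matrix $(\langle S_j,w\rangle)$ has a left inverse. With (8), this gives $\epsilon^\nu\Delta\le C\delta+C\epsilon^{\nu+1}\Delta$. For small $\epsilon$ the last term is absorbed. ∎

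### 4.2 Actor-critic design

Take a cubic lattice with covering radius $\epsilon^3$, and let $[x]$ be a lattice point nearest to $x$. Let $U_\epsilon\subset U$ be a finite $\epsilon^2$-net. Define

$$z^+(z,v)=[z+\epsilon F(z,v,\hat\theta)],\qquad v\in U_\epsilon .$$

Let $\mathcal G$ be the set of lattice points with $d(z)\ge\eta$. It has $O(\epsilon^{-3n})$ elements. Call a lattice point $z$ *terminal* if $|z|^2\le\epsilon$. We take $\epsilon$ small enough that $2\eta\le\eta_0$ and all terminal points lie in $\mathcal G$.

The critic weights are fixed at $0$ on terminal points and at $\bar W=\bar V+1$ outside $\mathcal G$. The other weights start from arbitrary nonnegative values and follow

$$W_{j+1}(z)=\min\Big\{\bar W,\ \min_{v\in U_\epsilon}\big(\epsilon r(z,v)+W_j(z^+(z,v))\big)\Big\}.\tag{9}$$

A step from a nonterminal point costs at least $q\epsilon^2$, so a path with $j\ge\bar W/(q\epsilon^2)$ such steps costs at least $\bar W$. Unrolling (9) shows that $W_j=W$ for all these $j$. Here $W(z)$ is the smaller of $\bar W$ and the least cost of a path in $\mathcal G$ from $z$ to a terminal point. The critic therefore converges from every such initialization.

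Put $t_k=(N+k)\epsilon$ and $z_0=[y(t_0)]$. While $z_k$ is nonterminal, let $v_k$ minimize $\epsilon r(z_k,v)+W(z^+(z_k,v))$, and set $z_{k+1}=z^+(z_k,v_k)$. Let $\ell$ be the first terminal index. On $[t_k,t_{k+1})$ the actor applies

$$u=\begin{cases}\Pi\big(v_k+K(y(t_k)-z_k)\big),&k<\ell,\\ \Pi\big(Ky(t_k)\big),&k\ge\ell,\end{cases}\tag{10}$$

where $K$ is the gain that Lemma 1 assigns to $\hat\theta$.

## 5 Safety analysis

We first record the discretization errors. Consider a trajectory of (1) on a step $I_k$ of length $\epsilon$, with endpoints $x_k,x_{k+1}$ and mean input $\bar u_k\in U$. Put $\sigma_k=|x_k|+(\epsilon^{-1}\int_{I_k}|u|^2)^{1/2}$. By (2) and Gronwall's inequality, $|x(t)-x_k|\le C\epsilon\sigma_k$ on $I_k$. Since $F$ is affine in $u$,

$$|x_{k+1}-x_k-\epsilon F(x_k,\bar u_k,\theta)|\le C\epsilon^2\sigma_k,\qquad\Big|\int_{I_k}Q(x)\,dt-\epsilon Q(x_k)\Big|\le C\epsilon^2\sigma_k^2.\tag{11}$$

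In particular, $\epsilon\sigma_k^2\le C\int_{I_k}r\,dt$ for small $\epsilon$.

A nonterminal point satisfies $|z|\ge\epsilon$. For such a point, if $|\hat\theta-\theta|\le M\epsilon$, then (2) gives

$$|z^+(z,v)-z-\epsilon F(z,v,\theta)|\le C\epsilon^2(|z|+|v|).\tag{12}$$

The next lemma shows that these errors do not accumulate, however long the path is.

**Lemma 6.** Let Assumption 1 hold and $|\hat\theta-\theta|\le M\epsilon$. Consider a reference sequence $(z_k,v_k)$ and a follower $(x_k,u_k)$, each of $\ell$ steps with inputs in $U$. Put $\xi_k=x_k-z_k$. Suppose that

$$s_k\ge|z_k|+|v_k|,\qquad\epsilon\sum_{k<\ell}s_k^2\le M,\qquad|\xi_0|\le M\sqrt\epsilon,\qquad0\le\delta'\le\epsilon .$$

With $\omega_k=M(\epsilon s_k+\epsilon|\xi_k|+\delta')$, suppose also that for $k<\ell$

$$|u_k-\Pi(v_k+K\xi_k)|\le\omega_k,\qquad\big|\xi_{k+1}-\xi_k-\epsilon\big(F(x_k,u_k,\theta)-F(z_k,v_k,\theta)\big)\big|\le\epsilon\omega_k .$$

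Then, for small $\epsilon$ and $k\le\ell$,

$$|\xi_k|^2\le Ce^{-ck\epsilon}|\xi_0|^2+C\epsilon^3\sum_{j<k}e^{-c(k-j)\epsilon}s_j^2+C\delta'^2.\tag{13}$$

If moreover $\delta'=0$ and $|\xi_0|\le M\epsilon$, then

$$\max_{k\le\ell}|\xi_k|\le C\epsilon,\qquad\Big|\epsilon\sum_{k<\ell}\big(r(x_k,u_k)-r(z_k,v_k)\big)\Big|\le C\epsilon.\tag{14}$$

The constants do not depend on $\ell$.

*Proof.* We have $\xi_{k+1}=\xi_k+\epsilon D_k+O(\epsilon\omega_k)$, with $D_k$ as in Lemma 1. Put $\mathcal V_k=\xi_k^TP\xi_k$. While $|\xi_k|\le\rho$, (3) and Young's inequality give

$$\mathcal V_{k+1}\le(1-c\epsilon+C\epsilon s_k^2)\mathcal V_k+C\epsilon(\epsilon^2s_k^2+\delta'^2).$$

A product of $i$ consecutive factors $(1-c\epsilon+C\epsilon s_k^2)$ is at most $e^{CM}e^{-ci\epsilon}$. Iteration gives (13). Its right side is at most $C\epsilon\le\rho^2$, so $|\xi_k|\le\rho$ persists by induction.

Under the additional hypotheses, (13) gives the first bound in (14). Summing (13) gives $\epsilon\sum|\xi_k|^2\le C\epsilon^2$. Since $|u_k-v_k|\le C(|\xi_k|+\epsilon s_k)$, also $\epsilon\sum|u_k-v_k|^2\le C\epsilon^2$. The function $\sqrt r$ is Lipschitz, so the square roots of the two costs differ by at most $C\epsilon$. The reference cost is bounded, and (14) follows. ∎

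**Lemma 7.** Let Assumptions 1 and 2 hold and $|\hat\theta-\theta|\le M\epsilon$. If $a$ is large enough and $\epsilon$ is small, then

$$W(z_0)\le V_\theta^{2\eta}(\bar x)+C\epsilon$$

for every $\bar x\in\mathcal C$ and every lattice point $z_0$ with $|z_0-\bar x|\le M\epsilon$.

*Proof.* We may assume $V_\theta^{2\eta}(\bar x)<\bar W$. Take any trajectory from $\bar x$ with margin $2\eta$ and cost $J^*\le\bar W$. Let $x_k^*$ be its samples and $\bar u_k^*$ its mean inputs. By (11) and Jensen's inequality,

$$\epsilon\sum_k\sigma_k^2\le C,\qquad\epsilon\sum_kr(x_k^*,\bar u_k^*)\le J^*+C\epsilon .$$

While $z_k$ is nonterminal, choose $v_k\in U_\epsilon$ within $\epsilon^2$ of $\Pi(\bar u_k^*+K(z_k-x_k^*))$, and put $z_{k+1}=z^+(z_k,v_k)$. Then

$$\epsilon\le|z_k|+|v_k|\le C(\sigma_k+|z_k-x_k^*|).$$

By (11) and (12), Lemma 6 applies with reference $(x^*_k,\bar u^*_k)$, follower $(z_k,v_k)$, $s_k=\sigma_k$ and $\delta'=0$.

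Every initial part of the lattice path thus costs at most $J^*+C\epsilon$. Each step costs at least $q\epsilon^2$, so the path reaches a terminal point. Moreover, $d(z_k)\ge2\eta-C\epsilon$ with $C$ independent of $a$. For $a\ge C$ the path lies in $\mathcal G$, and hence $W(z_0)\le J^*+C\epsilon$. ∎

**Theorem 1 (Safety).** Under Assumptions 1–3 there are $a,\epsilon_0>0$, depending only on the known data, with the following property. Let $\epsilon\le\epsilon_0$ satisfy (7). For every $(x^\circ,\theta)\in\mathcal X\times\Theta$ and all measurement errors of size at most $\delta$, the controller of Section 4 gives

$$u(t)\in U\quad\text{and}\quad d(x(t))\ge\epsilon\qquad\text{for all }t\ge0 .$$

*Proof.* The input lies in $U$ by construction. During the probe, $|x(t)-x^\circ|\le C\epsilon$ and $d(x^\circ)\ge\eta_0$, so the claim holds up to $t_0$. Lemma 5 and (7) give $|\hat\theta-\theta|\le C\epsilon$. Lemma 7 and (5) then give

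$$W(z_0)\le V_\theta^{2\eta}(x^\circ)+C\epsilon<\bar W.\tag{15}$$

The greedy path therefore stays in $\mathcal G$, has finite length $\ell$, and satisfies

$$W(z_k)=\epsilon r(z_k,v_k)+W(z_{k+1}),\qquad k<\ell.\tag{16}$$

Apply Lemma 6 with this path as the reference, the sampled plant as the follower, $s_k=|z_k|+|v_k|$ and $\delta'=0$. Its hypotheses follow from (10)–(12) and (16), because $\delta\le\epsilon^2\le\epsilon s_k$ and $\sigma_k\le C(s_k+|\xi_k|)$. Using (11) between samples, we obtain

$$|x(t)-z_k|\le C\epsilon\ \text{ on }[t_k,t_{k+1}]\ \ (k<\ell),\qquad\int_{t_0}^{t_\ell}r\,dt\le W(z_0)+C\epsilon.\tag{17}$$

The constant does not depend on $a$. Choosing $a\ge C+1$ gives $d(x(t))\ge\epsilon$ up to $t_\ell$.

Finally, $|x(t_\ell)|\le2\sqrt\epsilon$. Apply (13) with the zero reference, $s_k=0$ and $\delta'=\delta$. This gives

$$|x(t)|+|u(t)|\le C\sqrt\epsilon\,e^{-c(t-t_\ell)}+C\delta,\qquad t\ge t_\ell.\tag{18}$$

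Hence $d(x(t))\ge d(0)/2\ge\epsilon$ from then on. ∎

## 6 Stability and cost analysis

**Theorem 2 (Convergence and near-optimality).** Under the hypotheses of Theorem 1, with $\epsilon_0$ small enough, the following hold.

(i) $|\hat\theta-\theta|\le C\delta/\epsilon^\nu$, and for every $x\in\mathcal C$,

$$\min\{V_\theta(x),\bar W\}-C\epsilon\le W([x])\le V_\theta^{2a\epsilon}(x)+C\epsilon .$$

(ii) $|x(t)|\le Ce^{-ct}+C\delta$ for all $t\ge0$.

(iii) $J_T\le V_\theta^{2a\epsilon}(x^\circ)+C\epsilon+C\delta^2T$ for all $T\ge0$.

Suppose that (6) also holds. For small $(h,\delta)\ne(0,0)$, the least step satisfying (7) then gives

$$J_T-V_\theta(x^\circ)\le C\big(h+\delta^{1/(\nu+1)}+\delta^2T\big).\tag{19}$$

For $h=\delta=0$, every $\epsilon\le\epsilon_0$ gives $J_\infty-V_\theta(x^\circ)\le C\epsilon$.

*Proof.* The probe costs at most $C\epsilon$. Adding the costs from (17) and (18) and using (15) proves (iii). The last two claims follow from (6), since the least admissible step is at most $h+\delta^{1/(\nu+1)}$.

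The upper bounds in (i) are Lemmas 5 and 7. For the lower bound, suppose $W([x])<\bar W$, and start the actor at $x$ with exact measurements. The proof of Theorem 1 from (16) onward gives a safe trajectory of cost at most $W([x])+C\epsilon$. This bounds $V_\theta(x)$.

For (ii), let $z\in\mathcal G$ be nonterminal. Near the origin, Lemma 7 and (5) give $W(z)\le C|z|^2+C\epsilon\le C|z|^2$. Elsewhere the same bound follows from $W\le\bar W$. By (16),

$$W(z_{k+1})\le(1-c\epsilon)W(z_k),\qquad\text{so}\quad W(z_k)\le\bar We^{-ck\epsilon}.$$

By (2) and (12), $|z_k|^2-|z_{k+1}|^2\le C\epsilon r(z_k,v_k)$. Summing up to $\ell$ gives $|z_k|^2\le\epsilon+CW(z_k)$. Also, $q\epsilon^2\le W(z_k)$ for $k<\ell$. After decreasing $c$, we conclude that

$$|z_k|+\sqrt\epsilon\le Ce^{-ck\epsilon},\qquad k<\ell .$$

Together with (17) and (18), this proves (ii). ∎

We now remove Assumption 3 from the safety and convergence claims when $h=\delta=0$. That assumption was used only to bound $|\hat\theta-\theta|$. Without it, and with any $\nu$ in the probe, the bounds $d(x(t))\ge\epsilon$ and $|x(t)|\le Ce^{-ct}$ still hold as long as the plant moves as the model $\hat\theta$ would.

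*Restart* the controller when $d(x)$ falls to half the first bound or $|x|$ rises to twice the second. At a restart time $t$, form the affine space

$$\mathcal A_t=\Big\{\theta'\in\mathbb R^p:\ x(s)=x^\circ+\int_0^sF(x,u,\theta')\,d\tau\ \text{ for all }s\le t\Big\},$$

which contains $\theta$. Choose a new $\hat\theta\in\Theta\cap\mathcal A_t$. Redesign the critic and actor for the single parameter $\hat\theta$ and the single initial state $x(t)$, with their own step and bounds. Then continue without a probe.

**Theorem 3 (No identifiability condition).** Let $h=\delta=0$ and let Assumption 1 hold. Suppose Assumption 2 holds for $\mathcal X$ and for every initial state in $\operatorname{Int}\mathcal C$. Then the controller restarts at most $p$ times and keeps $u\in U$ and $x\in\operatorname{Int}\mathcal C$. The state converges to zero exponentially, with constants that may depend on the trajectory. If Assumption 3 also holds and the bounds of Theorems 1 and 2 are used, no restart occurs.

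*Proof.* Restarts occur at interior points, where the redesign is feasible by hypothesis. At a restart, the old estimate is not in $\mathcal A_t$. Otherwise the observed motion would be the closed-loop motion of that model, which respects both bounds. Each restart therefore lowers the dimension of the affine space, starting from $\mathbb R^p$. After the last restart, the relaxed bounds hold forever. The final claim follows from Theorems 1 and 2. ∎

**Remark 2.** In [1], $g$ has rank $n$. Moreover, $\operatorname{Int}\mathcal C$ is connected, since the barrier has a minimum in each component and only one critical point. Any interior path to the origin can thus be followed with inputs in a large ball, and Theorem 3 applies, with $Q=|x|^2$ if necessary. If inputs are unconstrained, no bound on $\Theta$ is needed: begin with a redesign stage and choose the ball for each $\hat\theta$. Ultimate boundedness of the state is thereby improved to exponential convergence for the plants of [1].

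## 7 Examples and a matching lower bound

### 7.1 Wing rock

The first example in [1] is

$$\ddot\varphi=\theta_1\varphi+\theta_2\dot\varphi+\theta_3|\varphi|\dot\varphi+\theta_4|\dot\varphi|\dot\varphi+\theta_5\varphi^3+\theta_6u .$$

Its input matrix has rank one, so it lies outside the hypotheses of the theorems in [1].

Let all six coefficients be unknown, in a compact set on which $\theta_6\ne0$. Assumption 1 holds, because the linear part is controllable and the Lipschitz constant of the rest tends to zero at the origin. If $\mathcal X$ avoids the coordinate axes, Lemma 2 gives Assumption 3. Indeed, the drift regressors are locally independent monomials, and $F_1$ and $[F_0,F_1]$ span the plane.

Theorem 1 and Theorem 2(i)–(iii) therefore apply on every such $\mathcal X$ that satisfies Assumption 2. The input is bounded, and the sign of $\theta_6$ need not be known.

### 7.2 Mobile robot with one mine

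Identify $\mathbb R^2$ with $\mathbb C$, and write $\cdot$ for the real inner product. We use the field and cost of the second example in [1], with one mine:

$$\mathcal C=\{|x|\le10,\ |x-4|\ge1\},\qquad U=\{|u|\le20\},\qquad r=|x|^2+\tfrac12|u|^2,\qquad\mathcal X=\{7\}.$$

For $\nu\ge1$, consider

$$\dot x=\theta\psi(x)+u,\qquad\psi(x)=ix\,(7-\operatorname{Re}x)^{\nu-1},\qquad|\theta|\le\theta_0,\tag{20}$$

where $\theta_0>0$ satisfies $\theta_0|\psi|\le1$ on $\mathcal C$. The input dominates the drift, so Assumptions 1 and 2 hold. Lemma 3(a) applies with $H=(|x|^2-100)(|x-4|^2-1)$. Assumption 3 holds with order $\nu$, since the $(\nu-1)$th derivative of $\psi$ along the real axis is nonzero at $7$. Hence (19) holds.

**Theorem 4 (Lower bound).** For each $\nu\ge1$ there are $c,\epsilon_1>0$ with the following property. Suppose

$$0<\epsilon:=\max\{h,\delta^{1/(\nu+1)}\}\le\epsilon_1 .$$

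For every deterministic causal controller for (20) with values in $U$, there are a parameter and measurement errors of size at most $\delta$ such that either the state leaves $\mathcal C$ or

$$J_T\ge V_\theta(7)+c\epsilon\qquad\text{for all }T\ge\epsilon^{-2}.$$

At $T=\epsilon^{-2}$ we have $\delta^2T\le\epsilon^2$, so this matches (19).

*Proof.* We show that a nearly optimal controller must choose a side of the mine by time $\epsilon$, before it can tell which side is better.

*Step 1: two optimal routes.* For a curve $x\in H^1(0,\infty)$ in $\mathcal C$ with $x(0)=7$, put

$$E[x]=\int_0^\infty\big(|x|^2+\tfrac12|\dot x|^2\big)dt,\qquad I[x]=\int_0^\infty\psi(x)\cdot\dot x\,dt .$$

Its cost under (20) is

$$E[x]-\theta I[x]+\tfrac12\theta^2\!\int_0^\infty|\psi(x)|^2dt,\qquad\text{with}\quad|I[x]|+\int_0^\infty|\psi(x)|^2dt\le CE[x].\tag{21}$$

Let $\Phi(x)=x^2/\sqrt2$. Then $|x|^2+\frac12|\dot x|^2\ge|\frac d{dt}\Phi(x)|$, with equality exactly when $|\dot x|=\sqrt2|x|$. So $E[x]$ is at least the length of $\Phi(x)$.

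The map $\Phi$ sends the open right half-plane conformally onto $\mathbb C\setminus(-\infty,0]$. It sends the mine onto a set $O$ that is symmetric about the real axis and meets the segment from $\Phi(7)$ to $0$. This set is convex by the classical criterion $\operatorname{Re}(1+\zeta k''/k')>0$ on the unit disc, applied to $k(\zeta)=(4+\zeta)^2$. Exactly two shortest paths from $\Phi(7)$ to $0$ avoid $O$. They are the upper and lower boundary arcs of the convex hull of $\bar O\cup\{0,\Phi(7)\}$.

If $x$ first meets the imaginary axis at a nonzero point, its image reaches the negative real axis while avoiding $O$. Replacing the rest of the image by the segment to $0$ shows that the image is longer than these arcs. A curve that reaches $0$ in finite time violates the speed equality.

Thus $E$ has exactly two minimizers, $\gamma$ and $\bar\gamma$. Here $\gamma$ is the preimage of the upper arc, traversed at speed $\sqrt2|\gamma|$. It satisfies $\operatorname{Im}\dot\gamma(0)>0$ and $|\gamma(t)|<7$ for $t>0$. Its argument is nondecreasing and nonconstant. Therefore

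$$I[\gamma]=\int(7-\operatorname{Re}\gamma)^{\nu-1}|\gamma|^2\,d\arg\gamma>0,\qquad I[\bar\gamma]=-I[\gamma].$$

*Step 2: a nearly optimal trajectory commits early.* Fix $\kappa>0$, let $\epsilon\to0$ along a sequence, and put $\theta=\kappa\epsilon$. Suppose safe trajectories $x^\epsilon$ satisfy $J_{\epsilon^{-2}}\le V_\theta(7)+o(\epsilon)$. We claim that

$$x^\epsilon(\epsilon)=7+\epsilon\dot\gamma(0)+o(\epsilon).\tag{22}$$

The costs are bounded, so $|x^\epsilon|\le C\epsilon$ at some time in $[\epsilon^{-2}/2,\epsilon^{-2}]$. From that time on, replace the curve by the solution of $\dot x=-x$. This adds at most $O(\epsilon^2)$ to the cost. The curve $\gamma$ is feasible with inputs in $U$, so (21) gives

$$0\le E[x^\epsilon]-E[\gamma]\le\kappa\epsilon\big(I[x^\epsilon]-I[\gamma]\big)+o(\epsilon),\tag{23}$$

with $I[x^\epsilon]$ bounded. Hence $x^\epsilon$ is a minimizing sequence for $E$.

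The functional $E$ is a squared Hilbert norm on $H^1$, and the constraints are weakly closed. Every subsequence therefore has a further subsequence that converges weakly to a minimizer. The norms converge, so the convergence is strong. Since $I$ is continuous on $H^1$, (23) excludes the limit $\bar\gamma$. Consequently,

$$x^\epsilon\to\gamma\ \text{ in }H^1,\qquad E[x^\epsilon]-E[\gamma]=o(\epsilon).$$

Take an open disc about $\Phi(7)$ contained in $\Phi(\mathcal C\cap\{\operatorname{Re}x>0\})$. Fix $s>0$ so that $\Phi(\gamma([0,s]))$ is a straight segment in this disc. Let $n_\epsilon$ be the unit vector from $\Phi(7)$ to $\Phi(x^\epsilon(s))$, and put $\phi_\epsilon=n_\epsilon\cdot\Phi$. Since $|\nabla\phi_\epsilon(x)|=\sqrt2|x|$, completing the square gives

$$\int_0^s\big(|x^\epsilon|^2+\tfrac12|\dot x^\epsilon|^2\big)dt=|\Phi(x^\epsilon(s))-\Phi(7)|+\tfrac12\int_0^s|\dot x^\epsilon-\nabla\phi_\epsilon(x^\epsilon)|^2dt .$$

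The first term on the right is the $E$-cost of a safe curve from $7$ to $x^\epsilon(s)$, namely the preimage of the segment at speed $\sqrt2|x|$. Substituting this curve for $x^\epsilon|_{[0,s]}$ shows that the second term is at most $E[x^\epsilon]-E[\gamma]=o(\epsilon)$. The Cauchy–Schwarz inequality on $[0,\epsilon]$ now gives

$$x^\epsilon(\epsilon)-7=\int_0^\epsilon\nabla\phi_\epsilon(x^\epsilon)\,dt+o(\epsilon).$$

Since $\nabla\phi_\epsilon(7)=7\sqrt2\,n_\epsilon\to\dot\gamma(0)$, this proves (22). By reflection, (22) holds with $\bar\gamma$ in place of $\gamma$ when $\theta=-\kappa\epsilon$.

*Step 3: the sign of $\theta$ is hidden until time $\epsilon$.* Run the controller on the plant $\theta=0$ with exact measurements. Call the resulting input $u$ and the state $x^0$. Apply the same input on $[0,\epsilon)$ to the plants $\theta=\pm\kappa\epsilon$, with states $x^\pm$. On this interval $|x^\pm-7|\le21\epsilon$, so $|\psi(x^\pm)|\le C\epsilon^{\nu-1}$. For a small fixed $\kappa$,

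$$|x^\pm(t)-x^0(t)|\le C\kappa\epsilon^{\nu+1}\le\epsilon^{\nu+1},\qquad0\le t\le\epsilon.\tag{24}$$

If $\epsilon=\delta^{1/(\nu+1)}$, then $y=x^0$ is an admissible measurement for both plants on $[0,\epsilon)$. If $\epsilon=h$, the only measurement on this interval is $y(0)=7$. In either case the controller does apply $u$ to both plants. Give it exact measurements afterward.

If the theorem were false, there would be a sequence $\epsilon\to0$ and controllers that are safe in both runs, with excess cost at most $o(\epsilon)$ at time $\epsilon^{-2}$. Step 2 would give

$$x^+(\epsilon)-x^-(\epsilon)=2i\epsilon\operatorname{Im}\dot\gamma(0)+o(\epsilon).$$

This contradicts (24). ∎

**Corollary 1.** Keep the data of this subsection, but take the dynamics $\dot x=Ax+u$ of [1], with an unknown real $2\times2$ matrix $|A|\le1/10$. For small $\epsilon=\max\{h,\delta^{1/3}\}>0$ and $T=\epsilon^{-2}$, the least worst-case excess cost of a safe deterministic controller is of order $h+\delta^{1/3}$.

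*Proof.* Assumptions 1 and 2 and (6) hold as before. The derivatives of $Ax$ along the two input fields are the columns of $A$, so Assumption 3 holds with $\nu=2$. This gives the upper bound.

For the lower bound, restrict to the shears $Ax=\theta\psi(x)$ with $\psi(x)=-\operatorname{Im}x$. This field has the same reflection symmetry and satisfies $|\psi(x)|\le|x-7|$. Integration by parts gives $I[\gamma]=\frac12\int|\gamma|^2d\arg\gamma>0$. The proof of Theorem 4 applies with $\nu=2$. ∎

### 7.3 Effect of the obstacle and of the rank condition

The exponent $1/3$ is caused by the mine. To see this, remove the mine and let $h=0$. A probe with step $\delta^{2/5}$ costs $O(\delta^{2/5})$, and Lemma 5 gives $|\hat A-A|\le C\delta^{1/5}$.

Let $P_A\succ0$ solve $A^TP_A+P_AA-P_A^2+2I=0$. It depends smoothly on $A$, and testing the equation on eigenvectors places its spectrum in $[1.3,1.6]$. After the probe, $u=-P_{\hat A}y$ therefore respects both constraints and gives $|x(t)|\le Ce^{-ct}+C\delta$. The identity

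$$r+\tfrac12\tfrac d{dt}\big(x^TP_Ax\big)=\tfrac12|u+P_Ax|^2$$

bounds the excess cost by $C(\delta^{2/5}+\delta^2T)$. At the horizon of Corollary 1, this is $o(\delta^{1/3})$.

Assumption 3 cannot simply be dropped from the cost bound. In (20), take $\psi(x)=ix\chi(x)$, where $\chi\ge0$ is smooth, symmetric about the real axis, and zero exactly on $|x-7|\le1$. Steps 1 and 2 are unchanged. In Step 3, $x^+=x^-=x^0$ on $[0,\epsilon]$ for every small $\epsilon$, even when $h=\delta=0$. The worst-case excess cost of safe controllers is then bounded away from zero.

## 8 Conclusion

Under local stabilizability, feasibility and a rank condition of order $\nu$, sufficiently frequent and accurate measurements allow safe learning with constrained inputs and an unknown input matrix. When the price of a margin is linear, learning adds $O(h+\delta^{1/(\nu+1)}+\delta^2T)$ to the constrained optimal cost. One obstacle is enough to make the first two terms unavoidable. The constants are conservative, and the tabular critic is practical only in low dimension. Attaining the same rate with a scalable critic, and treating process noise, remain open.

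## A Proof of Lemma 3

(b) Combine a nearly optimal safe trajectory with a nearly optimal trajectory of margin $\eta_0$, giving the second the weight $\eta/\eta_0$. The function $d$ is concave on $\mathcal C$ and the cost is convex. This gives (6) with $\Lambda=\bar V/\eta_0$.

(a) We suppress $\theta$. Let $(x,u)$ be a safe trajectory from $x^\circ$ with cost at most $V_\theta(x^\circ)+\eta$, where $\eta$ is small. For a small fixed $\rho'$, it enters the ball of radius $\rho'$ by time $T_1=(\bar V+1)/(q\rho'^2)$. By near-optimality and (5), its remaining cost is at most $C\rho'^2+\eta$. Since $\frac d{dt}|x|^2\le Cr$, we can fix $\rho'$ so that $d(x(t))\ge d(0)/2$ for $t\ge T_1$.

By compactness there are $\alpha>0$ and $\beta\in(0,\eta_0/2]$, independent of $\theta$, and a Borel map $\pi:\mathcal C\to U$ such that

$$\nabla H(x)^TF(x,\pi(x))\le-\alpha\qquad\text{when }d(x)\le2\beta .$$

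Put $s(t)=B\eta e^{\mu t}$. We choose $\mu$ first, then $B$, and then take $\eta$ small enough that $s\le1$ on $[0,T_1]$. On this interval, solve

$$\dot z=F(z,u)+sF(z,\pi(x)),\qquad z(0)=x^\circ .$$

For large $\mu$, Gronwall's inequality gives $|z-x|\le Cs/\mu$, with $C$ independent of $\mu$ and $B$. The difference $\Gamma=H(z)-H(x)$ satisfies

$$\dot\Gamma\le Cs/\mu+s\,\nabla H(x)^TF(x,\pi(x)).$$

Thus $\dot\Gamma\le Cs$ always. For large $\mu$, also $\dot\Gamma\le-\alpha s/2$ whenever $d(x)\le2\beta$.

Let $\tau=\beta/\sup|F|$, and suppose $d(x(t))\le\beta$. Then $t\ge\tau$, and $d(x)\le2\beta$ on $[t-\tau,t]$. For a large fixed $\mu$,

$$H(z(t))\le\Gamma(t)\le\frac{s(t)}\mu\Big(Ce^{-\mu\tau}-\frac\alpha2(1-e^{-\mu\tau})\Big)\le-\frac{\alpha B\eta}{4\mu}.$$

Since $H$ is Lipschitz near $\mathcal C$, a large fixed $B$ gives $d(z(t))\ge\eta$. If instead $d(x(t))>\beta$, then $d(z(t))\ge\beta-C\eta\ge\eta$.

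In the time variable $\int_0^t(1+s)$, the curve $z$ solves (1) with the input $(u+s\pi(x))/(1+s)\in U$. Its cost differs from that of $x|_{[0,T_1]}$ by at most $C\eta$, and its endpoint is within $C\eta$ of $x(T_1)$. From there, track the rest of $(x,u)$ as in (4). This keeps the margin and adds at most $C\eta$ to the cost, which proves (6). ∎

## References

[1] S. Bandyopadhyay and S. Bhasin, "Lagrangian-based online safe reinforcement learning for state-constrained systems," arXiv:2305.12967.

[2] M. H. Cohen and C. Belta, "Safe exploration in model-based reinforcement learning using control barrier functions," *Automatica*, vol. 147, 110684, 2023.

[3] X. Wang, H. Zhang, S. Wang, W. Xiao, and M. Guay, "Safe learning control with optimality and stability guarantees," arXiv:2501.15373.

[4] Z. Shangguan, W. Xiao, Q. Li, B. Yang, and X. Guan, "Synthesizing safety in infinite-horizon optimal control for disturbed high-relative-degree systems via barrier-regulating auxiliary variables," arXiv:2604.09004.

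[5] T. Satharasi, T. E. Ogri, M. Qureshi, K. Volle, and R. Kamalapurkar, "Safe adaptive feedback control via barrier states," arXiv:2601.00476.

[6] I. Karafyllis and M. Krstic, "Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification," *IEEE Trans. Automatic Control*, vol. 63, 2018.

[7] J. Shen, W. Wang, J. Zhou, and J. Lü, "Adaptive safety with control barrier functions and triggered batch least-squares identifier," arXiv:2408.01738.

[8] J. Köhler, "Certainty-equivalent adaptive MPC for uncertain nonlinear systems," arXiv:2603.17843.

[9] M. Prajapat, J. Köhler, M. N. Zeilinger, and A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650.

[10] M. Ornik, A. Israel, and U. Topcu, "Control-oriented learning on the fly," arXiv:1709.04889.

[11] S. Hutchinson, N. Jiang, and M. Alizadeh, "Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator," arXiv:2604.22158.

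[12] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895.

[13] H. J. Sussmann, "Single-input observability of continuous-time systems," *Mathematical Systems Theory*, vol. 12, 1979.

[14] Y. Wang and E. D. Sontag, "Orders of input/output differential equations and state-space dimensions," *SIAM J. Control Optim.*, vol. 33, 1995.

[15] M. Fliess, "Fonctionnelles causales non linéaires et indéterminées non commutatives," *Bull. Soc. Math. France*, vol. 109, 1981.

[16] O. Junge and H. M. Osinga, "A set oriented approach to global optimal control," *ESAIM: Control Optim. Calc. Var.*, vol. 10, 2004.

[17] D. Q. Mayne, M. M. Seron, and S. V. Raković, "Robust model predictive control of constrained linear systems with bounded disturbances," *Automatica*, vol. 41, 2005.

[18] H. M. Soner, "Optimal control with state-space constraint I," *SIAM J. Control Optim.*, vol. 24, 1986.
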